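# Average Reward Deterministic Policy Gradients Miss the Speed of a Gait: Almost Every ReLU Actor Locks

Claude

*Autonomous unpublished manuscript*

## Abstract

The average reward deterministic policy gradient theorem is proved for systems that mix. It is applied to deterministic simulators with ReLU actors, where its assumptions fail. We determine what the gradient does there when the closed loop settles into a gait. The formula stays true for almost every policy, but it carries no information about speed: the speed is a continuous, nonconstant function of the actor's bias with derivative zero almost everywhere. We prove this for one-dimensional systems with an invertible closed loop, and for small actors acting on a stable gait in any dimension. With small transition noise $\sigma$ in dimension one, the on-policy gradient is at most $e^{-c/\sigma^2}$, while the approximate off-policy gradient stays bounded away from zero and points in the right direction. The main step is a theorem on circle maps with finitely many breaks, with no condition on their sizes. It implies that almost every piecewise affine circle homeomorphism is Morse–Smale, which to our knowledge was known only for two breaks.

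## 1. Introduction

The average reward criterion suits tasks such as running and swimming, in which an agent repeats a motion indefinitely and is paid for its rate of progress. Saxena et al. (2023) derived on-policy and off-policy deterministic policy gradients for this criterion, and asked whether off-policy learning keeps the advantage it has under discounting. Their theory assumes a transition density and uniform ergodicity. Their experiments use deterministic simulators and, in all but one task, ReLU actors.

A deterministic policy in such a simulator has no transition density and does not mix. This raises three questions. Does the average reward have a gradient? Does that gradient describe how the reward changes? Is the off-policy direction merely a less accurate version of it?

One might expect trouble only from chaos or from discontinuous dynamics. We show that it already arises for stable gaits with Lipschitz dynamics, and that the kinks of the actor cause it. Our contributions are the following.

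- We prove that for every piecewise $C^2$ circle homeomorphism $F$ with a break, $F+t$ has rational rotation number and only hyperbolic periodic orbits for almost every $t$.
- We deduce that almost every actor with a kink locks its gait to a rational frequency. For small actors this holds in every state dimension.
- We show that the policy gradient formula holds at these policies and ignores the reward for speed. Exact on-policy ascent produces the same iterates whether the agent is paid to move forward or backward.
- In dimension one, we show that smooth actors do not have this defect, and we give an exponential separation between on-policy and off-policy ascent under small noise.

Section 2 describes the setting. Section 3 states the locking and policy gradient theorems, and Section 4 gives their consequences for training. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendix.

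## 2. Preliminaries

A state is $s=(x,y)\in S=\mathbb T\times\mathbb B$. The phase $x$ lies in $\mathbb T=\mathbb R/\mathbb Z$, and $\mathbb B$ is the closed unit ball of $\mathbb R^{n-1}$, which is a point when $n=1$. Actions lie in $\mathbb R^m$, and the dynamics $s'=f(s,a)$ are smooth. We lift phases to $\mathbb R$ when needed, and write $\Delta(s,a)=f^x(s,a)-x$ for the advance in phase. The reward is
$$R(s,a)=\beta\,\Delta(s,a)+R_0(s,a),$$
where $R_0$ is any smooth function and $\beta\in\mathbb R$ is the weight on speed. Lebesgue measure is written $|\cdot|$.

### 2.1 Average Reward and Policy Gradient

A deterministic actor $\pi_\theta$ gives the closed loop $G_\theta(s)=f(s,\pi_\theta(s))$. Let $\rho(\theta)$ be the long-run average reward from a fixed initial state, and let $d^\pi$ be the limiting empirical distribution of states. The differential value functions satisfy
$$Q^\pi(s,a)=R(s,a)-\rho+\mathbb E[V^\pi(s')\mid s,a],\qquad V^\pi(s)=Q^\pi(s,\pi_\theta(s)).$$
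For a distribution $d$ on states, define
$$\mathcal G(\theta,d)=\int \nabla_aQ^\pi(s,a)|_{a=\pi_\theta(s)}\,\nabla_\theta\pi_\theta(s)\,d(ds).\tag{1}$$
The on-policy theorem of Saxena et al. (2023) says that $\nabla\rho(\theta)=\mathcal G(\theta,d^\pi)$ for ergodic systems. Their off-policy direction is $\mathcal G(\theta,d^\mu)$, where $\mu$ is a behaviour policy.

### 2.2 Actors and Gaits

We write $\theta=(w,t)$. Here $w$ holds the weights of a network $N_w:S\to\mathbb R^m$, and $t$ is an output bias ranging over a compact interval $I$.

**Assumption 2.1.** $N_w(s)$ is locally Lipschitz in $(s,w)$. For the given $w$, near $\{y=0\}$ there are finitely many disjoint smooth hypersurfaces $x=\zeta_j(y)$, called *seams*, between which $N_w$ is smooth up to the boundary. Off the seams it is jointly smooth in the state and the weights. We put $b_j=\zeta_j(0)$.

For a ReLU network with analytic input features and a bias in every unit, this holds for almost every $w$. Indeed, by Sard's theorem applied to the biases, the units switch transversally and one at a time along $\{y=0\}$. The actor has a *kink* if the jump $[\partial_xN_w]$ at $(b_1,0)$ is nonzero.

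We consider two classes of systems.

**Assumption 2.2 (one dimension).** $n=m=1$ and $\partial_af>0$. The actor is $\pi_\theta=\chi(N_w+t)$, with $\chi$ smooth and $\chi'>0$. The one-sided slopes of $G_\theta$ are positive for $t\in I$.

The function $\chi$ may be the identity or $\tanh$. The slope condition holds for a first-order system with a short enough time step.

**Assumption 2.3 (any dimension).** We have $f((x,y),0)=(x+\alpha,Y(x,y))$, where $\alpha$ is irrational, $Y(x,0)=0$ and $\|\partial_yY\|\le\lambda_0<1$. The actor is $\pi_\theta=\epsilon(N_w+te)$ for a fixed $e\in\mathbb R^m$. The phase response $Z(x)=\partial_af^x((x,0),0)$ satisfies
$$\int_{\mathbb T}Z(x)e\,dx>0,\qquad Z(b_1)[\partial_xN_w]\ne0 .$$
Finally, $b_j-b_1\notin\mathbb Z\alpha+\mathbb Z$ for $j\ne1$.

The first condition is the normal form of a sampled, exponentially stable limit cycle. The actor is a correction to the smooth controller that produces this cycle. The other conditions say that the bias and the kink both affect the phase, and that no other seam lies on the unperturbed orbit of the kink.

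A *gait* is an invariant curve $y=g(x)$ that attracts every state and on which $G_\theta$ acts as an orientation-preserving circle homeomorphism. Its rotation number $\omega$ is the long-run average of $\Delta$, and we call it the *speed*.

A parameter is *locked* if it has a gait with rational speed whose periodic orbits are finite in number, hyperbolic, and disjoint from the seams. All but finitely many points of the gait then converge to an attracting periodic orbit.

## 3. Policy Gradients on Gaits

### 3.1 Locking Theorem

A *break* of a circle map is a point where its one-sided derivatives differ.

**Theorem 3.1.** Let $F$ be a circle homeomorphism that is $C^2$ with positive derivative on each of finitely many closed arcs covering the circle. Suppose $F$ has at least one break. Then for almost every $t$, the map $F+t$ has rational rotation number, and its periodic orbits are finite in number, avoid the breaks and are hyperbolic.

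*Proof.* See Appendix A.3. ∎

Such maps are called Morse–Smale. By Fubini's theorem, almost every piecewise affine circle homeomorphism with any prescribed number $\ell\ge2$ of breaks is Morse–Smale.

**Theorem 3.2.** Let the actor satisfy Assumption 2.1 and have a kink. Suppose that Assumption 2.2 holds, or that Assumption 2.3 holds and $0<\epsilon<\epsilon_0(f,N_w,e,I)$. Then every $t\in I$ has a gait, its speed $\omega(t)$ is continuous and nondecreasing, and $(w,t)$ is locked for almost every $t\in I$.

*Proof.* See Appendix A.3. ∎

The speed does change with $t$. If $f(x,a)=x+a$ and $\chi$ is the identity, then $\omega(t+1)=\omega(t)+1$. Under Assumption 2.3, invariant measures on the gait tend to Lebesgue measure as $\epsilon\to0$, so $\omega$ increases across $I$ by $\epsilon|I|\int Ze\,dx+o(\epsilon)$. The whole increase takes place on a null set of parameters.

### 3.2 On-Policy Policy Gradient Theorem

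**Theorem 3.3.** Let $\theta$ be locked, and let the initial state lie in the basin of an attracting periodic orbit. Then $\rho$ is smooth near $\theta$, the differential value function is $C^1$ near the orbit, and
$$\nabla\rho(\theta)=\mathcal G(\theta,d^\pi).$$
This gradient does not depend on $\beta$. In particular, it is zero when the reward is speed alone.

*Proof.* See Appendix A.4. ∎

For example, take $f(x,a)=x+a$ and the tracking reward $-\frac12(a-v)^2$. The target speed $v$ enters only through $\beta=v$ and a constant. The exact gradient is therefore almost everywhere independent of the target.

### 3.3 Smooth Actors

The following contrast is mostly a consequence of classical results.

**Proposition 3.4.** Let Assumption 2.2 hold with $N_w(x)$ jointly smooth, as for GeLU or $\tanh$ networks. For almost every $t$ and almost every initial state, $\rho$ is differentiable at $(w,t)$ and $\nabla\rho=\mathcal G(\theta,d^\pi)$. Moreover, $\omega(t_2)-\omega(t_1)=\int_{t_1}^{t_2}\omega'(t)\,dt$ for all $t_1,t_2\in I$.

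*Proof.* See Appendix A.4. ∎

Thus the gradient accounts for all of the change in speed when the actor is smooth, and for none of it when the actor has a kink.

### 3.4 Off-Policy Policy Gradient Theorem

Now let $n=1$, $R=\Delta$, and $x'=f(x,a)+\sigma\xi \pmod 1$, with $\xi$ standard normal. For every $\sigma>0$ the chain has a smooth transition density and is uniformly ergodic. On the seams, $\nabla_\theta\pi_\theta$ may be given any bounded value.

**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold, and let the actor have a kink.

1. Almost every $t_0\in I$ has a neighbourhood $U$ and a constant $c>0$ such that $\|\mathcal G((w,t),d^\pi)\|\le e^{-c/\sigma^2}$ for all $t\in U$ and all small $\sigma$.
2. If $d^\mu$ has density at least $\underline d>0$, then for every $t\in I$ and every $\sigma>0$ the bias component of $\mathcal G((w,t),d^\mu)$ is at least
$$c_0=\underline d\;\frac{\inf\partial_tG_\theta}{\sup\partial_xG_\theta}>0 .$$

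*Proof.* See Appendix A.4. ∎

When $f(x,a)=x+a$, any constant behaviour policy has $\underline d=1$. Here the difference between the off-policy direction and the true gradient, usually treated as an error, supplies essentially all of the useful signal.

## 4. Convergence Analysis

Throughout this section the critic and the expectations in (1) are exact.

### 4.1 Ascent Without Noise

Consider the update $\theta_{k+1}=\theta_k+\gamma_k\mathcal G(\theta_k,d^{\pi_k})$ on all parameters. If there are several attracting orbits, one is selected by any rule that does not involve $\beta$.

**Corollary 4.1.** Let $\Theta$ be a set of parameters, almost all of which are locked. There is a countable set $\Gamma$ such that, if no $\gamma_k$ lies in $\Gamma$, then for almost every $\theta_0\in\Theta$ the iterates are the same for every $\beta\in\mathbb R$ until they leave $\Theta$.

*Proof.* See Appendix A.5. ∎

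For the ReLU networks of Section 2.2 in dimension one, Theorem 3.2 allows $\Theta$ to be the set of all parameters with a kink and with positive closed-loop slopes.

### 4.2 Finite Time Analysis

In the setting of Theorem 3.5, fix $w$ and train the bias by projected ascent on $I$ with step size $\gamma\in(0,1]$.

**Corollary 4.2.** Off-policy ascent reaches an optimal bias in at most $\lceil |I|/(\gamma c_0)\rceil$ steps, from every start and for every $\sigma>0$. From almost every start there are $c,c'>0$ such that, for small $\sigma$, on-policy ascent gains at most $e^{-c/\sigma^2}$ in average reward during its first $c'e^{c/\sigma^2}$ steps.

*Proof.* See Appendix A.5. ∎

## 5. Related Work

Deterministic policy gradients are due to Silver et al. (2014), and the off-policy direction goes back to Degris et al. (2012). These works, Saxena et al. (2023) and Kallus and Uehara (2020) consider stochastic transitions. Known failures of gradients in deterministic systems come from chaos (Wang et al., 2023), discontinuities (Suh et al., 2022) or sparse rewards (Matheron et al., 2019). None of these is present here. Periodicity of *optimal* motions for Baire-generic Lagrangians (Contreras, 2024; arXiv:2612.20702) is a different question. We consider almost every actor, optimal or not.

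Khanin and Vul (1991) proved locking almost everywhere for circle maps with one break. Khmelev (2005) treated several breaks. To our knowledge his result requires the product of the slope ratios at the breaks to differ from one, and under that condition our one-dimensional locking statement is essentially known. For a piecewise affine map the product always equals one. Ghazouani (2021) proved that almost every piecewise affine map with two breaks is Morse–Smale, using Teichmüller dynamics. Theorem 3.1 needs no condition on the number or sizes of the breaks, and holds on every line $F+t$. Its proof also covers the higher-dimensional gaits of Theorem 3.2, whose circle maps can have infinitely many breaks.

Breaks have long been used to rule out invariant densities (Herman, 1979; Dzhalilov and Khanin, 1998; Liousse, 2005). Teplinsky (2018) showed that breaks on different orbits need not do so, which is why we must discard parameters. Lemma A.5 is analogous to an estimate of Deift and Simon (1983) for Schrödinger operators. Its consequences for the rotation number are related to Brunovský (1974) and Tsujii (1992).

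Proposition 3.4 rests on Herman (1977, 1979), Yoccoz (1984) and Tsujii (1992); see also Galatolo and Sorrentino (2022). The backward chain in the proof of Theorem 3.5 is an instance of the duality of Siegmund (1976).

## 6. Conclusion and Future Work

On the gaits studied here, the average reward deterministic policy gradient theorem holds almost everywhere without ergodicity. For actors with kinks, the gradient nevertheless omits all dependence on speed. In dimension one, smooth activations repair this, and so does off-policy weighting with a little noise.

The results give no bound on the locking period, which may be very long when the kinks are small. They concern exact updates rather than sample complexity, and in dimension greater than one they cover only small actors. Removing these restrictions, and treating motions with several frequencies, are natural next steps.

## A. Assumptions, Lemmas and Theorems

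### A.1 Additional Assumptions

Let $F_t$, $t\in I$, be lifts of absolutely continuous circle homeomorphisms, jointly continuous in $(t,x)$. Let $\omega(t)$ be the rotation number, and put $E=\{t:\omega(t)\notin\mathbb Q\}$. The following conditions are verified for our systems in Appendix A.3.

**Assumption A.1.** There is $\kappa>0$ with $F_{t'}(x)-F_t(x)\ge\kappa(t'-t)$ whenever $t'\ge t$.

Hence $\omega$ is continuous and nondecreasing, and has a finite derivative almost everywhere.

**Assumption A.2.** There are constants $B,M,\eta>0$ and continuous functions $b_1(t),\dots,b_\ell(t)$ such that $\log F_t'$ has a right-continuous version $\varphi_t$ with these properties:

- its total variation on $\mathbb T$ is at most $B$;
- its jump at $b_1(t)$ has absolute value at least $\eta$;
- $|d\varphi_t|(W)\le M|W|+\eta/4$ for every Borel set $W\subset\mathbb T$ containing no $b_j(t)$.

**Assumption A.3.** There is an integer $k_0\ge0$ such that each $F_t^{k_0}(b_j(t))$ is nondecreasing in $t$ and each $F_t^{-k_0}(b_j(t))$ is nonincreasing. Also, $F_t^k(b_j(t))\ne b_1(t)\pmod 1$ for all $t$, all $j\ne1$ and all $|k|\le2k_0$.

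For distinct fixed points $b_j$ this holds with $k_0=0$.

We use the following classical facts. Fix $t\in E$ and write $F=F_t$. Let $p_i/q_i$ be the continued fraction convergents of $\omega$, with $q_0=1$. We call the $q_i$ *denominators*. Put $\delta_i=|q_i\omega-p_i|$ and $\delta_{-1}=1$.

**(F1)** We have $1/(2q_i)<\delta_{i-1}\le1/q_i$ and $\delta_i\ge2\delta_{i+2}$. Any $q_i$ consecutive points of an orbit of the rotation by $\omega$ are $\delta_{i-1}$-separated, and they meet every closed arc of length $2/q_i$.

**(F2)** (Denjoy's theorem and inequality; Herman, 1979, Chapter VI.) There is a circle homeomorphism $h$ with $h\circ F=h+\omega$. Moreover, $e^{-B}\le(F^{q_i})'\le e^B$ almost everywhere.

Let $\nu=dh$ be the unique invariant probability measure. Let $\operatorname{dist}_t$ be the distance on $\mathbb T$ in the coordinate $h$. This distance is $F$-invariant. By uniqueness of $\nu$ it depends continuously on $t\in E$, so the parameter sets below are measurable. Constants $C$ do not depend on $t$.

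### A.2 Main Lemmas and Theorems

The proof that $|E|=0$ has two parts. A finite derivative of $\omega$ forces an invariant density, and hence forces $\log(F^{q_i})'\to0$ in measure. On the other hand, for many parameters the orbit of the break stays away from the other $b_j$, and its jump then prevents this convergence.

**Lemma A.4.** Let $t\in E$, let $q$ be a denominator, and let $1\le k\le q$. Let $J=[x,y]$ satisfy $0<\nu(J)\le1/q$. Put
$$C_0=e^{3B}/\kappa,\qquad \tau=C_0\Big(\sum_{u=1}^k|F^uJ|^{-1}\Big)^{-1}.$$
Then $F_{t'}^k(x)\ge F^k(y)$ for $t'\ge t+\tau$, and $F_{t'}^k(y)\le F^k(x)$ for $t'\le t-\tau$.

*Proof.* By (F1), the arcs $F^uJ$, $0\le u<q$, cover each point at most three times. So $\log(F^u)'$ oscillates by at most $3B$ on $J$ for $u\le q$.

Let $t'\ge t+\tau$ and $z_u=F^{-u}F_{t'}^u(x)$. By Assumption A.1, the $z_u$ increase and $F^u[z_{u-1},z_u]$ has length at least $\kappa\tau$. If $z_k<y$, all the intervals $[z_{u-1},z_u]$ lie in $J$, and
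$$\frac{z_u-z_{u-1}}{|J|}\ge e^{-3B}\frac{\kappa\tau}{|F^uJ|}.$$
Summing over $u$ gives $z_k-x\ge|J|$, a contradiction. The second claim is symmetric. ∎

**Lemma A.5.** Let $t\in E$ be an interior point of $I$ at which $\omega'(t)$ exists and is finite. Then $\nu$ has a density $\psi$, and
$$1\le\int\psi^2dx\le9C_0\,\omega'(t).\tag{2}$$
At such a parameter, $\sum_{u<q_i}\varphi_t\circ F^u\to0$ in $\nu$-measure. Furthermore, for every Borel set $X\subset\mathbb R$,
$$|\{t\in E:\omega(t)\in X\}|\le9C_0\,|X\cap\omega(I)|.\tag{3}$$

*Proof.* Let $q\ge3$ be a denominator and $L=\lfloor q/3\rfloor$. Partition the circle into arcs $P_1,\dots,P_L$ of $\nu$-measure $1/L$. Let $\psi_q$ equal $1/(L|P_j|)$ on $P_j$. This is a probability density, and
$$\mathcal E_q:=\int\psi_q^2dx=L^{-2}\sum_j|P_j|^{-1}\ge1 .$$

Take any $J=[x,y]$ with $\nu(J)=1/q$. By (F1), each $P_j$ contains one of the arcs $F^uJ$, $1\le u\le q$. Hence $\sum_{u=1}^q|F^uJ|^{-1}\ge L^2\mathcal E_q$.

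Put $\tau_q=C_0/(L^2\mathcal E_q)$, which tends to zero. For large $q$, Lemma A.4 gives
$$h(F_{t+\tau_q}^q(x))\ge h(x)+q\omega(t)+1/q\quad\text{for all }x.$$
Iterating yields $\omega(t+\tau_q)-\omega(t)\ge q^{-2}$. Dividing by $\tau_q$ gives $\limsup\mathcal E_q\le9C_0\omega'(t)$. Since $\psi_q\,dx\to\nu$ weakly, (2) follows.

Invariance of $\nu$ gives $(\psi\circ F)F'=\psi$ almost everywhere. Therefore
$$\sum_{u<q_i}\varphi_t\circ F^u=\log\psi-\log\psi\circ F^{q_i}\qquad\nu\text{-almost everywhere}.$$
In the coordinate $h$, the map $F^{q_i}$ is a translation by $\pm\delta_i\to0$. Translation is continuous in measure, so the right side tends to zero in $\nu$-measure.

Finally, (2) gives $\omega'\ge1/(9C_0)$ almost everywhere on $E$. Since $\int_{\omega^{-1}X}\omega'\,dt\le|X\cap\omega(I)|$, we obtain (3). ∎

**Lemma A.6.** There is $\lambda<1$, depending only on $B$, with the following property. If $t\in E$, $i\le i'$ and $J$ is an arc with $\nu(J)\le1/q_{i'}$, then any $q_i$ or fewer consecutive iterates of $J$ have total length at most $C\lambda^{i'-i}$.

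*Proof.* Let $A_j(x)$ be the arc with left endpoint $x$ and $\nu$-measure $\delta_j$. By (F1), $A_j(x)$ contains both $A_{j+2}(x)$ and its adjacent image under $F^{q_{j+2}}$ or $F^{-q_{j+2}}$. By (F2),
$$|A_j(x)|\ge(1+e^{-B})|A_{j+2}(x)|.$$
With $\lambda=(1+e^{-B})^{-1/2}$, it follows that $|A_{i'-1}(x)|\le C\lambda^{i'-i}|A_{i-1}(x)|$ for all $x$.

The arc $J$ is covered by two arcs of the form $A_{i'-1}(x)$. Also $F^uA_j(x)=A_j(F^ux)$, and $q_i$ consecutive iterates of $A_{i-1}(x)$ have disjoint interiors. Summing the last inequality along the orbit proves the claim. ∎

For $\Lambda\ge2$ and $K\ge1$, put $K_r=K\Lambda^{-r^2}$. Let $E_K$ be the set of $t\in E$ such that $(K_{r+1},K_r]$ contains a denominator of $\omega(t)$ for every $r\ge0$ with $K_r\ge1$.

If $t\in E_K$, $r\ge1$ and $K_r\ge1$, then $(K_r,K]$ contains at least $r$ denominators. Lemma A.6 therefore gives
$$\sum_{u=1}^k|F^uJ|\le C\lambda^r\qquad\text{for every arc $J$ with }\nu(J)\le1/K\text{ and every }k\le K_r.\tag{4}$$

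**Lemma A.7.**

(a) $|E\setminus E_K|\le C/\Lambda$.

(b) Let $x(t)$ be continuous and nondecreasing, let $y(t)$ be continuous and nonincreasing, and let $r_0\ge1$. The set of $t\in E_K$ for which
$$\operatorname{dist}_t\big(F_t^kx(t),y(t)\big)\le1/K\quad\text{for some }1\le k\le K_{r_0}$$
has measure at most $C\log\Lambda\sum_{r\ge r_0}(r+1)\lambda^r$.

The constants do not depend on $K$, $\Lambda$ or $r_0$.

*Proof.* (a) Suppose $K_r\ge1$ and $(K_{r+1},K_r]$ contains no denominator. By (F1), there is a positive integer $q\le K_{r+1}$ such that $q\omega$ is within $1/K_r$ of an integer. In each unit interval, such $\omega$ have measure at most $2K_{r+1}/K_r=2\Lambda^{-2r-1}$. Sum over $r$ and apply (3).

(b) Fix $k$, and let $r\ge r_0$ satisfy $K_{r+1}<k\le K_r$. The function $D(t)=F_t^kx(t)-y(t)$ is strictly increasing, and its range has length at most $Ck$.

For $p\in\mathbb Z$, let $X_{k,p}$ be the set of $t\in E_K$ such that the interval between $F_t^kx(t)$ and $y(t)+p$ has $\nu$-measure at most $1/K$. On this set $|D(t)-p|\le1$, so it is nonempty for at most $Ck$ values of $p$.

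Let $t\in X_{k,p}$, and let $J$ be the interval between $x(t)$ and $F_t^{-k}(y(t)+p)$. If $J$ is not a point, then (4) and the Cauchy–Schwarz inequality give
$$\sum_{u=1}^k|F_t^uJ|^{-1}\ge k^2/(C\lambda^r).$$
Apply Lemma A.4 with a denominator in $(K_r,K]$, and use the monotonicity of $x$ and $y$. With $\tau=C\lambda^r/k^2$ we obtain
$$D(t')\ge p\quad\text{for }t'\ge t+\tau,\qquad D(t')\le p\quad\text{for }t'\le t-\tau.$$
These inequalities also hold if $J$ is a point, since then $D(t)=p$.

As $D$ is strictly increasing, $X_{k,p}$ has diameter at most $2\tau$. Thus $|\bigcup_pX_{k,p}|\le C\lambda^r/k$. Finally,
$$\sum_{K_{r+1}<k\le K_r}\frac1k\le1+(2r+1)\log\Lambda,$$
and summing over $r\ge r_0$ proves (b). ∎

**Theorem A.8.** Under Assumptions A.1–A.3, $|E|=0$. Moreover, for almost every $t$, no $b_j(t)$ is periodic, and no periodic point of period $q$ has $(F_t^q)'=1$.

*Proof.* Suppose $|E|>0$. By Lemma A.7(a), fix $\Lambda$ so that $|E_K|\ge\frac23|E|$ for all $K$. For an integer $r_0\ge2$ to be chosen, define
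$$J_t=\{x:\operatorname{dist}_t(x,b_1(t))\le1/K\},\qquad W_t=\bigcup_{|k|\le K_{r_0}}F_t^kJ_t .$$

*Step 1: isolating the break.* We bound the measure of the set of $t\in E_K$ for which $W_t$ contains some $b_j(t)$ with $j\ne1$. For such $t$, we have $\operatorname{dist}_t(F_t^kb,b')\le1/K$ for some $0\le k\le K_{r_0}$, where $(b,b')$ is $(b_1(t),b_j(t))$ or $(b_j(t),b_1(t))$.

If $k\le2k_0$, this distance is positive for each $t$ by Assumption A.3. These values of $k$ therefore contribute a measure that tends to zero as $K\to\infty$.

If $k>2k_0$, apply Lemma A.7(b) with $x(t)=F_t^{k_0}b$, $y(t)=F_t^{-k_0}b'$, and $k-2k_0$ in place of $k$. The resulting bound tends to zero as $r_0\to\infty$, uniformly in $K$.

By (4), we also have $|W_t|\le C\lambda^{r_0}$ for $t\in E_K$ and large $K$. We can thus fix $r_0$ so that, for all large $K$, the following hold on a subset of $E_K$ of measure at least $|E|/3$:
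$$b_j(t)\notin W_t\ \ (j\ne1),\qquad M|W_t|\le\eta/4 .$$
On this subset, Assumption A.2 gives
$$|d\varphi_t|\big(W_t\setminus\{b_1(t)\}\big)\le\eta/2.\tag{5}$$
The parameters that belong to this subset for infinitely many integers $K$ have measure at least $|E|/3$. Fix one to which Lemma A.5 applies.

*Step 2: the contradiction.* For each such $K$, take a denominator $q\in(K_{r_0+1},K_{r_0}]$, and put $\Sigma_q=\sum_{v<q}\varphi_t\circ F^v$. Since $2/K<1/(2q)$, any $q$ consecutive iterates of $J_t$ are disjoint.

Fix $0\le u<q$. The arcs $F^{v-u}J_t$, $0\le v<q$, are disjoint subsets of $W_t$, and only the one with $v=u$ contains $b_1(t)$. Hence on $F^{-u}J_t$ the function $\Sigma_q$ jumps by at least $\eta$ at $F^{-u}b_1(t)$. By (5), its remaining variation on that arc is at most $\eta/2$.

Values of $\Sigma_q$ on opposite sides of the jump therefore differ by at least $\eta/2$. So $|\Sigma_q|\ge\eta/4$ throughout one of the two sides, each of which has $\nu$-measure $1/K$. Summing over $u$,
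$$\nu\{|\Sigma_q|\ge\eta/4\}\ge q/K\ge\Lambda^{-(r_0+1)^2}.$$
This holds for arbitrarily large denominators $q$, contradicting Lemma A.5. Hence $|E|=0$.

*Step 3: periodic points.* If $b_j(t)$ is periodic, then $F_t^k(F_t^{k_0}b_j(t))-F_t^{-k_0}b_j(t)$ is an integer for some $k\ge1$. This expression is strictly increasing in $t$, so only countably many $t$ are affected.

Fix $p$ and $q$. Where it exists, let $T(x)$ be the unique $t$ with $F_t^q(x)=x+p$. Assumption A.1 gives
$$|T(x')-T(x)|\le\kappa^{-1}\big|F^q_{T(x)}(x')-x'-p\big|.$$
If $(F^q_{T(x)})'(x)=1$, the right side is $o(|x'-x|)$. A real function maps the set where its derivative is zero to a null set. Taking the union over $p$ and $q$ completes the proof. ∎

### A.3 Proofs of the Locking Theorems

**Proof of Theorem 3.1, and of Theorem 3.2 under Assumption 2.2.** Take $F_t=F+t$, or $F_t=G_{(w,t)}$. Let the $b_j$ be the endpoints of the smooth pieces, with $b_1$ a break. Assumptions A.1 and A.2 hold by compactness, and Assumption A.3 holds with $k_0=0$.

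By Theorem A.8, for almost every $t$ the rotation number is rational, the periodic orbits avoid the $b_j$, and their multipliers differ from one. The periodic points are then isolated, and so finite in number. ∎

**Proof of Theorem 3.2 under Assumption 2.3.** All $O(\cdot)$ bounds are uniform in $t\in I$. Write $G=(G^x,G^y)$ for the closed loop.

*The gait.* Every orbit enters and remains in a tube $|y|\le C_1\epsilon$, in which $\partial_xY=O(\epsilon)$. In this tube:

- $G^x-x$ is $O(\epsilon)$-Lipschitz in $(x,y,t)$;
- $G^y$ is $O(\epsilon)$-Lipschitz in $(x,t)$;
- $G^y$ is $(\lambda_0+O(\epsilon))$-Lipschitz in $y$.

Fix $\lambda_1\in(\lambda_0,1)$. We use the graph transform (Hirsch et al., 1977). For large $C_2$ and small $\epsilon$, $G$ maps $C_2\epsilon$-Lipschitz graphs in the tube to graphs of the same kind, and contracts vertical distances to them by the factor $\lambda_1$. It therefore has an attracting invariant graph $y=g_t(x)$, with $|g_t-g_{t'}|\le C\epsilon|t-t'|$.

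This graph meets the $j$th seam once, at the solution $b_j(t)=b_j+O(\epsilon)$ of $x=\zeta_j(g_t(x))$. The function $b_j(t)$ is $O(\epsilon)$-Lipschitz. The circle map $F_t(x)=G^x(x,g_t(x))$ has slopes $1+O(\epsilon)$, and
$$F_{t'}(x)-F_t(x)=\epsilon(t'-t)\big(Z(x)e+O(\epsilon)\big).\tag{6}$$

*Assumption A.2.* Differentiating the invariance relation gives, almost everywhere,
$$g_t'(F_tx)=\Psi(x,g_t'(x)),\qquad \Psi(x,p)=\frac{\partial_xG^y+\partial_yG^y\,p}{\partial_xG^x+\partial_yG^x\,p},\tag{7}$$
with the derivatives evaluated at $(x,g_t(x))$. On the ball $|p|\le C_2\epsilon$, the map $\Psi(x,\cdot)$ is a $\lambda_1$-contraction into the same ball. In $x$, it is $O(\epsilon)$-Lipschitz between the $b_j(t)$ and has jumps of size $O(\epsilon)$ at them.

The operator $p\mapsto\Psi(\cdot,p(\cdot))\circ F_t^{-1}$ is thus a contraction in the supremum norm. It sends a function of variation $v$ to one of variation at most $\lambda_1v+O(\epsilon)$. Iterating from zero shows that $g_t'$ has a version of variation $O(\epsilon)$.

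Now write
$$\log F_t'=\log\partial_xG^x+\log\Big(1+\frac{\partial_yG^x\,g_t'}{\partial_xG^x}\Big).$$
The first term is $O(\epsilon)$-Lipschitz between the $b_j(t)$, and its jumps are $O(\epsilon)$. Its jump at $b_1(t)$ is $\epsilon Z(b_1)[\partial_xN_w]+O(\epsilon^2)$. The second term has variation $O(\epsilon^2)$, because both $\partial_yG^x$ and $g_t'$ have supremum and variation $O(\epsilon)$. So for small $\epsilon$, Assumption A.2 holds with $\eta=\frac\epsilon2|Z(b_1)[\partial_xN_w]|$.

*Assumption A.1.* Put $\bar Z=\int Ze\,dx$. Since $\alpha$ is irrational, Fourier approximation gives a trigonometric polynomial $u$ with
$$Z(x)e+u(x+\alpha)-u(x)\ge\bar Z/2 .$$
Conjugate $F_t$ by $x\mapsto x+\epsilon tu(x)$, and keep the same notation. This adds $u(x+\alpha)-u(x)+O(\epsilon)$ to the bracket in (6). Assumption A.1 then holds with $\kappa=\epsilon\bar Z/4$. The conjugation preserves Assumption A.2, the slope bounds, and the $C\epsilon$-Lipschitz bound on $b_j(t)$.

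*Assumption A.3.* Fix an integer $k_0\ge32C/\bar Z$, where $C$ is the constant in that last bound. For small $\epsilon$, all slopes of $F_t^{k}$ with $|k|\le k_0$ lie in $[\frac12,2]$.

Increase $t$ by $\tau$. At a fixed argument, this raises $F_t^{k_0}$ and lowers $F_t^{-k_0}$ by at least $k_0\kappa\tau/4$. The motion of $b_j(t)$ changes either value by at most $2C\epsilon\tau\le k_0\kappa\tau/4$. This gives the required monotonicity. The finitely many coincidences excluded in Assumption A.3 do not occur at $\epsilon=0$, so they do not occur for small $\epsilon$.

*Conclusion.* By Theorem A.8, for almost every $t$ the speed is rational and the periodic orbits avoid the seams. Along such an orbit, the left and right limits of $g_t'$ solve the same contracting periodic recursion (7). They therefore agree, and $F_t$ is differentiable along the orbit.

The tangential multiplier is positive and, for almost every $t$, differs from one. Modulo the tangent line, $DG$ acts as $\partial_yG^y-g_t'(F_tx)\,\partial_yG^x$, which has norm less than one. Every periodic orbit is thus hyperbolic, and there are finitely many. ∎

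### A.4 Lemmas and Theorems for Policy Gradient

**Proof of Theorem 3.3.** Let $(s_j)_{j\in\mathbb Z/q}$ be the attracting orbit, and let $p$ be its winding number. By the implicit function theorem it continues smoothly to nearby parameters $\theta'$, with the same $p$ and $q$. The initial state remains in its basin. Hence
$$\rho(\theta')=\beta\,p/q+\bar R_0(\theta'),\tag{8}$$
where $\bar R_0$ is the average of $R_0$ on the continued orbit. This is smooth, and its gradient does not involve $\beta$.

Write $R^\pi(s)=R(s,\pi_\theta(s))$, and choose numbers $v_j$ with $v_j-v_{j+1}=R^\pi(s_j)-\rho(\theta)$. For $s$ near $s_j$, put
$$V^\pi(s)=v_j+\sum_{k\ge0}\big[R^\pi(G_\theta^ks)-R^\pi(s_{j+k})\big].$$
The terms and their derivatives decay geometrically. So $V^\pi$ is $C^1$, and it solves the equations of Section 2.1 near the orbit.

Invariance of $d^{\pi_{\theta'}}$ gives the performance difference identity
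$$\rho(\theta')-\rho(\theta)=\int\big[Q^\pi(s,\pi_{\theta'}(s))-Q^\pi(s,\pi_\theta(s))\big]\,d^{\pi_{\theta'}}(ds).\tag{9}$$
Near the orbit, the integrand equals $\nabla_aQ^\pi\,\nabla_\theta\pi_\theta\,(\theta'-\theta)+o(\|\theta'-\theta\|)$ uniformly. Since $d^{\pi_{\theta'}}\to d^{\pi_\theta}$ weakly, the gradient formula follows. ∎

**Proof of Proposition 3.4.** Lemmas A.4 and A.5, and the multiplier argument in Step 3 of Theorem A.8, do not use the existence of a break. Therefore almost every $t$ with rational speed is locked, and Theorem 3.3 applies to it. By (3), almost every other $t$ has Diophantine speed.

A smooth circle diffeomorphism with Diophantine rotation number is smoothly conjugate to a rotation (Herman, 1979; Yoccoz, 1984). Fourier series then give a smooth $V^\pi$ on the whole circle. For nearby $\theta'$, the closed loop is a circle diffeomorphism, so its empirical distributions converge to an invariant measure $d^{\pi_{\theta'}}$. Unique ergodicity at $\theta$ gives $d^{\pi_{\theta'}}\to d^{\pi_\theta}$. Identity (9) again proves the gradient formula.

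In particular, $\omega'$ is finite wherever $\omega$ is Diophantine. The singular part of the measure $d\omega$ is carried by $\{\omega'=\infty\}$, which $\omega$ maps into a null set. Since $\omega$ pushes $d\omega$ forward to Lebesgue measure, the singular part is zero. ∎

**Proof of Theorem 3.5.** Write $F=G_\theta$ and $H(x)=x+V^\pi(x)$. Up to a constant, $H(x)=\lim_k(\mathbb E_x[x_k]-k\rho)$, where $x_k$ is the lifted chain. Each map $F+\sigma\xi$ is increasing, so $H$ is nondecreasing. Also $H(x+1)=H(x)+1$. Thus $dH$ is a probability measure on $\mathbb T$.

The Poisson equation reads $H(x)=\mathbb EH(F(x)+\sigma\xi)-\rho$. It implies that $dH$ is stationary for the backward chain $x\mapsto F^{-1}(x-\sigma\xi)$. Furthermore,
$$Q^\pi(x,a)=\mathbb EH(f(x,a)+\sigma\xi)-x-\rho .$$
Let $k_\sigma$ be the wrapped Gaussian density, and put $z=k_\sigma*dH$. Then $z$ is a probability density on $\mathbb T$, and
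$$\partial_aQ^\pi(x,a)=z(f(x,a))\,\partial_af(x,a).\tag{10}$$

*Part 2.* By (10), the bias component equals $\int z(Fx)\,\partial_tF(x)\,d^\mu(dx)$. Changing variables from $x$ to $Fx$ shows that this is at least $c_0$.

*Part 1.* By Theorem 3.2 we may assume that $t_0$ is locked. Choose disjoint closed neighbourhoods $U_+$ of the attracting periodic points and $U_-$ of the repelling ones, with
$$F_{t_0}(U_+)\subset\operatorname{int}U_+,\qquad F_{t_0}^{-1}(U_-)\subset\operatorname{int}U_- .$$
There is $c_1>0$ such that, for $t$ near $t_0$ and small $\sigma$, the chain leaves $U_+$ in one step with probability at most $e^{-c_1/\sigma^2}$.

Fix a small $\delta>0$. From any state and for small $\sigma$, one step lands at distance at least $\delta$ from the repelling points with probability at least $e^{-c_1/(2\sigma^2)}$. There is $T$ such that $F_{t_0}^T$ maps all such landing points into $\operatorname{int}U_+$. For $t$ near $t_0$ and small $\sigma$, the noisy chain does the same with probability at least $\frac12$.

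In the stationary chain, the flows into and out of $U_+$ over $T+1$ steps are equal. Hence
$$\tfrac12e^{-c_1/(2\sigma^2)}\,d^\pi(U_+^c)\le(T+1)e^{-c_1/\sigma^2}.$$
So $d^\pi(U_+^c)$ is exponentially small in $\sigma^{-2}$. The same argument for the backward chain shows that $dH(U_-^c)$ is exponentially small too.

By (10),
$$\|\mathcal G(\theta,d^\pi)\|\le C\iint k_\sigma(Fx-x')\,d^\pi(dx)\,dH(x').$$
On $U_+\times U_-$ the kernel is exponentially small, because $F(U_+)\subset U_+$ is separated from $U_-$. Elsewhere the kernel is $O(1/\sigma)$ and the product measure is exponentially small. This proves Part 1. ∎

### A.5 Convergence Analysis

**Proof of Corollary 4.1.** Consider the pairs $(\theta,s)$ in which $s$ lies on a hyperbolic attracting periodic orbit near which the actor is jointly smooth. For each period, these pairs locally form smooth graphs over $\theta$, so countably many such graphs cover them. By (8), on each graph the update is the smooth map $\theta\mapsto\theta+\gamma\nabla\bar R_0(\theta)$, which does not involve $\beta$.

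The Jacobian determinant of this map is a polynomial in $\gamma$ with constant term one. At each $\theta$ it vanishes for at most $\dim\theta$ values of $\gamma$. Consequently only countably many $\gamma$ make it vanish on a set of positive measure. Let $\Gamma$ collect these values over all the graphs.

For $\gamma\notin\Gamma$, each update map is a local diffeomorphism almost everywhere, so preimages of null sets are null. There are countably many finite compositions of these maps with step sizes $\gamma_0,\gamma_1,\dots$. Hence almost no $\theta_0$ is sent to an unlocked point of $\Theta$ by any of them. For every other locked $\theta_0$, the claim follows by induction on $k$. ∎

**Proof of Corollary 4.2.** Coupling the noise shows that the average reward is nondecreasing in $t$, so the right endpoint of $I$ is optimal. By Theorem 3.5(2), each off-policy step either reaches that endpoint or increases $t$ by at least $\gamma c_0$.

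For on-policy ascent, take $U=[t_0-c',t_0+c']$ in Theorem 3.5(1), with $c'\le1$. Each step taken in $U$ has length at most $e^{-c/\sigma^2}$. The iterates therefore remain in $U$ for $c'e^{c/\sigma^2}$ steps. Identity (9) also holds for the noisy chain, so the bias component of $\mathcal G(\theta,d^\pi)$ is $\partial_t\rho$. On $U$, the average reward thus differs from its initial value by at most $e^{-c/\sigma^2}$. ∎
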